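# Uncertainty Principles for Eigenvectors of Random Sign Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenbasis of a uniformly random symmetric $N\times N$ matrix of signs is shown to satisfy uncertainty principles for sets of size proportional to $N$. Fix $\mu>0$. With probability tending to one, *every* choice of at most $(1-\mu)N$ eigenvectors gives a tight frame with Kashin's representations whose level depends only on $\mu$. Moreover, no vector is concentrated both on a set $S$ of coordinates and on a set $T$ of frequencies if $|S|+|T|\le(1-\mu)N$ and $T$ consists of at most $\delta(\mu)N$ intervals. The threshold $N$ is sharp. In particular, for these matrices no-gaps delocalization extends from single eigenvectors to all linear combinations of a small proportion of them.

**Index Terms.** Kashin's representations, uncertainty principles, Wigner matrices, eigenvector delocalization, graph Fourier transform.

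## I. Introduction

An encoding of vectors resists quantization and loss of coefficients best when no coefficient matters much more than the others. Lyubarskii and Vershynin [15] traced this property to an uncertainty principle. Let $U$ be an $n\times N$ matrix with orthonormal rows, and suppose that
$$\|Ux\|_2\le(1-c)\|x\|_2\quad\text{whenever }|\operatorname{supp}x|\le\delta N. \tag{1.1}$$
Then every unit vector in $\mathbb C^n$ is a combination of the columns of $U$ with coefficients at most $K/\sqrt N$, where $K=c^{-1}\delta^{-1/2}$ [15, Theorem 3.5]. Such an expansion is called a *Kashin's representation of level $K$*, and iterated truncation computes it.

One would like to obtain $U$ by selecting frequencies of a Fourier transform. The classical transforms have too much arithmetic structure to allow a free selection. An interval of frequencies of the discrete Fourier transform violates (1.1) when $n/N$, $c$, $\delta$ are fixed and $N$ is large. For the Walsh transform every set of positive density does so, since it contains affine subspaces of unbounded dimension.

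In this paper we ask what happens for a generic transform. The Fourier transform on a graph is the expansion in the eigenvectors of a matrix attached to it. We take the $\pm1$ adjacency matrix of a uniformly random graph with loops, and prove that with probability tending to one:

(a) all sets of at most $(1-\mu)N$ frequencies satisfy (1.1) simultaneously, with $c,\delta$ depending only on $\mu$;

(b) for sets of frequencies made of at most $\delta N$ intervals, the uncertainty principle holds up to the limit set by dimension counting;

(c) the spectrum of every $\delta N$-sparse vector is nearly flat in $L_1$, after smoothing over a large fixed number of level spacings.

For Gaussian matrices such statements come from rotation invariance. For signs there is no such symmetry. A union bound over vectors requires estimates at the scale $1/N$ of the level spacing that fail with exponentially small probability, and (b) requires the correct exponent. We obtain them by following a logarithmic potential of the spectral measure while rows of the matrix are removed.

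Section II states the results and compares them with earlier work. Section III collects estimates that hold for all large minors at once. Section IV analyzes the addition of one row. Section V proves (c) and (b), and Section VI proves (a).

## II. Uncertainty principles for the eigenbasis

### A. Main results

Let $H=N^{-1/2}(\xi_{ab})$ be symmetric, with independent uniform signs $\xi_{ab}$ for $a\le b$. Let $\lambda_1\le\dots\le\lambda_N$ be its eigenvalues and $v_1,\dots,v_N$ real orthonormal eigenvectors. Let $V$ be the matrix with rows $v_i$, and put $\hat x=Vx$. We write $V_{T,S}$ for the submatrix with rows in $T$ and columns in $S$. *With high probability* means with probability tending to one as $N\to\infty$, all other parameters being fixed.

**Theorem 2.1 (Arbitrary frequencies).** *For every $\mu\in(0,1)$ there are $\delta,c>0$ such that, with high probability,*
$$\|V_{T,S}\|\le1-c\quad\text{for all }|T|\le(1-\mu)N,\ |S|\le\delta N .$$

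**Theorem 2.2 (Sharp threshold).** *For every $\mu\in(0,1)$ there are $\delta,c>0$ such that, with high probability, $\|V_{T,S}\|\le1-c$ whenever $|S|+|T|\le(1-\mu)N$ and $T$ is a union of at most $\delta N$ intervals of consecutive integers.*

If $|S|+|T|>N$, then $\|V_{T,S}\|=1$ for every orthogonal matrix $V$.

Let $\rho(E)=\frac1{2\pi}\sqrt{(4-E^2)_+}$. The smoothed spectrum of $x$ is
$$w_x(E+i\eta)=\sum_j\frac{\eta\,\hat x_j^2}{(\lambda_j-E)^2+\eta^2}.$$

**Theorem 2.3 (Sparse vectors have flat spectra).** *For every $\alpha>0$ there are $\delta>0$ and $\ell\ge1$ such that, with high probability, every unit $x\in\mathbb R^N$ with $|\operatorname{supp}x|\le\delta N$ satisfies*
$$\int_{\mathbb R}|w_x(E+i\ell/N)-\pi\rho(E)|\,dE\le\alpha .$$

### B. Kashin's representations and sampling

**Corollary 2.4.** *For every $\mu\in(0,1)$ there are $K,\delta,c>0$ such that the following hold with high probability.*

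1. *For every $T$ with $|T|\le(1-\mu)N$, the columns of $V_{T,[N]}$ form a tight frame in which every vector has a Kashin's representation of level $K$. Equivalently, $\sqrt N\|y\|_2\le K\|y\|_1$ on $\operatorname{span}(v_i)_{i\in T}$.*
2. *If $T$ is a union of at most $\delta N$ intervals and $|J|\ge|T|+\mu N$, then $\|y_J\|_2\ge c\|y\|_2$ on $\operatorname{span}(v_i)_{i\in T}$. This includes every $T$ with $|T|\le\delta N$.*
3. *$\|V_{T,S}\|\le\mu$ for all $|S|,|T|\le\delta N$. Thus $[\,\mathrm{id}\ \ V\,]$ is a restricted isometry of order $\delta N$ with constant $\mu$.*

*Proof.* Part 1 follows from Theorem 2.1, the theorem of [15] quoted above, and duality. Part 2 is Theorem 2.2 with $S=J^c$. For part 3, take a unit $x$ supported on $S$ and integrate $w_x$ over the $\ell/N$-neighborhood of $\{\lambda_i:i\in T\}$. Theorem 2.3 gives $\frac\pi2\|\hat x_T\|_2^2\le\alpha+2\ell\delta$. Choose first $\alpha$ and then $\delta$ small. ∎

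### C. What was known

Kashin [12] proved the existence of frames with bounded level at any redundancy. Property (1.1) is proved in [15] for Haar orthogonal matrices and, at large redundancy, for matrices with independent subgaussian entries. For subsets of bounded orthonormal systems, the levels obtained by Bourgain and Talagrand [18] and in [9], [5] contain logarithmic factors. Tao [19] proved $|\operatorname{supp}x|+|\operatorname{supp}\hat x|\ge N+1$ on cyclic groups of prime order. That inequality has no stable version, even when the frequencies form one interval.

Much is known about individual eigenvectors of Wigner matrices. They are delocalized in the supremum norm [7], which gives an uncertainty principle for $|S||T|\le N/\log^CN$. Their projections on a fixed direction are asymptotically normal [3]. The closest result is the no-gaps theorem of Rudelson and Vershynin [17], which is the case $|T|=1$ of Theorem 2.2, with explicit constants and for far more general ensembles. The isotropic local law [14] controls $w_x$ for a fixed $x$, but its failure probability does not permit a union bound over $e^{cN}$ vectors. Uncertainty principles on graphs are related to sampling in [20] and to eigenvector delocalization in [16].

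**Remark (Limitations).** We treat only uniform signs and do not optimize constants. We expect Theorem 2.2 to hold without the restriction on the number of intervals, but we do not prove this.

## III. Resolvents of minors

### A. Notation and standard tools

From now on $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_{S_1}$ is the trace norm, and $x$ is real with $\|x\|\le1$. We write
$$z=E+i\eta,\qquad \ell=N\eta,\qquad\sigma=\eta+1/\ell,$$
where $1/N\le\eta\le1$. Integrals and $L_p$ norms are taken in $E$. For $|E|<2$ put $m=\frac12(-E+i\sqrt{4-E^2})$. Then $|m|=1$, $1/m=-E-m$ and $\operatorname{Im}m=\pi\rho$.

For $A\subset[N]$, let $H_A$ be the principal minor, and put
$$G_A=(H_A-z)^{-1},\qquad m_A=\tfrac1N\operatorname{tr}G_A,\qquad w_A=\operatorname{Im}x^TG_Ax=\eta\|G_Ax\|^2 .$$
Here $x$ is restricted to $A$. We have $\int w_A=\pi\|x_A\|^2$. The first derivatives of $w_A$ are bounded by $w_A/\eta$, and the second by $Cw_A/\eta^2$.

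Let $B=A\cup\{a\}$ with $a\notin A$. Put $\xi=(\xi_{ab})_{b\in A}$, $h=\xi/\sqrt N$, $g_a=(G_B)_{aa}$ and $y=G_Bx$. Then $|m_A-m_B|\le1/\ell$, and Schur's formula gives
$$\frac1{g_a}=H_{aa}-z-h^TG_Ah,\qquad y_a=g_a(x_a-x^TG_Ah),\qquad w_B-w_A=\operatorname{Im}\frac{y_a^2}{g_a}. \tag{3.1}$$

We use the following standard facts.

* The Cauchy transform $F$ of a finite real measure $\nu$ satisfies $\|F\|_p\le C_p\|\operatorname{Im}F\|_p$ on horizontal lines, $1<p<\infty$. It also satisfies the weak type bound $|\{|F|>t\}|\le C\|\nu\|/t$, including on the real line.
* We use the Hanson–Wright inequality, Talagrand's inequality for convex Lipschitz functions, and concentration for the Gaussian measure and the Hamming cube [2], [21]. Also, if the squared changes of $f$ under single sign flips always sum to at most $L^2$, then $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-ct^2/L^2}$ [2, Chapter 5].
* With high probability $\|H\|\le3$. A symmetric matrix with independent centered entries of subgaussian norm at most $N^{-1/2}$ has norm above $t\ge C$ with probability at most $e^{-ct^2N}$ [21].
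* The expected eigenvalue distribution function is within $CN^{-1/4}$ of the semicircle law [1]. The proportion of eigenvalues in a fixed interval deviates by a fixed amount with probability at most $e^{-cN^2}$ [11].

By invariance under signed permutations, $\mathbb EG_A$ is scalar. Let $u=G_Ax$. Flipping $\xi_{ab}$ changes $x^TG_Ax$ by at most $4N^{-1/2}|u_au_b|+4\ell^{-1}(|u_a|^2+|u_b|^2)$. Hence
$$\text{the squared changes of }x^TG_Ax\text{ sum to at most }C/(N\eta^6). \tag{3.2}$$

### B. No peaks and no clusters

Call $H_A$ *spread* if $\|H_A\|\le3$ and
$$\|y_R\|^2\le C\big(s^{1/7}\|y\|^2+s^{-1/7}\|(H_A-E)y\|^2\big) \tag{3.3}$$
for all $y\in\mathbb C^A$, $|E|\le4$, $\max(N^{-1/2},|A^c|/N)\le s\le1$ and $|R|\le sN$. Here $C$ is a large absolute constant. This property depends only on $H_A$.

**Lemma 3.1.** *With high probability all minors are spread.*

*Proof.* It suffices to treat small dyadic $s$. Take $\eta=s^{1/7}$. Then $\mathbb E\operatorname{Im}G_A\le C$, and (3.2) gives $w_A\le C'$ with probability at least $1-2\exp(-cNs^{6/7})$ for fixed $A,x,E$. Take a union bound over $A$, $R$, a $\frac14$-net of unit vectors supported on $R$, and a grid of $N$ values of $E$. There are at most $\exp(CsN\log(1/s))$ choices. We get $\|(\operatorname{Im}G_A)_{R,R}\|\le C$, that is, $\|1_RG_A\|^2\le C/\eta$. Now write $y=G_A(H_A-E-i\eta)y$. ∎

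Suppose $H_A$ is spread, $|A^c|\le\sqrt\eta N$ and $|E|\le4$. Since $\|(H_A-E)G_Ax\|\le1$,
$$\eta\|(G_Ax)_R\|^2\le Cs^{1/7}(1+w_A)\qquad(\sqrt\eta\le s\le1,\ |R|\le sN). \tag{3.4}$$
We combine this with an elementary fact. If $0\le r_a\le\eta^{-11}$ and $\sum_{a\in R}r_a\le CNs^{1/7}$ for all such $s,R$, then
$$\sum_ar_a^{p_0}\le CN,\qquad p_0=1+\tfrac1{154}. \tag{3.5}$$
Indeed, the largest $\sqrt\eta N$ terms contribute at most $CN\eta^{1/14}\eta^{-11/154}=CN$. After them, the $j$-th largest term is at most $C(j/N)^{-6/7}$.

**Lemma 3.2.** *Divide $[-3,3]$ into intervals $J$ of length $1/N$, and let $n_J$ count the eigenvalues of $H$ in $J$. For every $q\ge1$, with high probability $\sum_Jn_J^q\le C_qN$.*

*Proof.* We adapt the counting argument of [7]. For $A=[N]\setminus\{a\}$, let $P_J^a$ be the spectral projection of $H_A$. Its rank $n_J^a$ is at least $n_J-1$. Call $J$ *deficient for $a$* if $\|P^a_J\xi\|^2<n_J^a/2$.

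Suppose $J$ is not deficient for $a$. Then (3.1), at height $1/N$ above the center of $J$, gives $|g_a|\le C/n_J^a$. Hence $\sum_{\lambda_i\in J}v_i(a)^2\le C/(Nn_J^a)$. So if $n_J$ exceeds a large constant, the indices $a$ for which $J$ is deficient carry half the total mass of these eigenvectors. By (3.3), there are at least $cN$ such indices.

Now condition on $H_A$. By Hanson–Wright, $t$ given intervals with $n_J^a\ge k$ are all deficient with probability at most $2e^{-ckt}$. They can be chosen in at most $(6eN/t)^t$ ways. So with high probability, for all $a$ and $k$, the number of deficient intervals with $n_J^a\ge k$ is at most $CNe^{-ck/2}+C\log N$, and it is zero for $k\ge C\log N$. Double counting gives the same bounds, up to a constant, for $\#\{J:n_J>k\}$. Sum over $k$. ∎

### C. The semicircle law for all minors

**Lemma 3.3.** *Fix $\kappa\in(0,1)$, $1\le p<\infty$ and a compact interval $I\subset(-2,2)$. There are $C,c,\bar\eta>0$ such that the following holds with high probability. For all $\ell\in\kappa\mathbb Z$ with $1\le\ell\le\bar\eta N$, all $B$ with $|B^c|\le\ell/\kappa$, and all $a\in B$,*
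$$\|m_B-m\|_{L_p(I)}+\|1/g_a-1/m\|_{L_p(I)}\le C\sigma^c .$$

*Proof.* Let $q=2\max(p,155)$ and $A=B\setminus\{a\}$. Lemma 3.2 and Young's inequality give $\|\operatorname{Im}m_{[N]}\|_q\le C$. Since $|m_A-m_{[N]}|\le2/\kappa$ and $\int\operatorname{Im}m_A\le\pi$, also $\|\operatorname{Im}m_A\|_q\le C$. The same holds for $m_B$.

Condition on $H_A$ with this bound and with $\|H_A\|\le3$. Consider two convex functions of $\xi$:
$$f_1=\|\operatorname{Im}h^TG_Ah\|_q^{1/2},\qquad f_2=\int(\operatorname{Im}h^TG_Ah-\operatorname{Im}m_A)_+ .$$
The first is a seminorm with Lipschitz constant $C\ell^{-1/2}\eta^{1/(2q)}$, and $\mathbb Ef_1\le C$ by the Khintchine–Kahane inequality. The second is $2\pi N^{-1/2}$-Lipschitz on the solid cube. The variance of $\operatorname{Im}h^TG_Ah$ is at most $2N^{-1}\|\operatorname{Im}G_A\|\operatorname{Im}m_A$, and $\int\|\operatorname{Im}G_A\|\le C/\eta$. Hence $\mathbb Ef_2\le C\ell^{-1/2}$.

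By Talagrand's inequality, $f_1\le C$ and $f_2\le C\ell^{-1/2}+\eta^{1/3}$, except with probability $C\exp(-c\ell\eta^{-1/q})$. There are only $\exp(C\ell\log(1/\eta))$ pairs $(B,a)$. For small $\bar\eta$ we may therefore take a union bound over $\ell,B,a$.

The two functions in $f_2$ have equal integrals, so their $L_1$ distance is $2f_2$. Interpolation and the $L_p$ bound for Cauchy transforms give
$$\|Z_a\|_{L_{q/2}(I)}\le C\sigma^c,\qquad Z_a:=h^TG_Ah-m_B-H_{aa}.$$
By (3.1), $1/g_a=-z-m_B-Z_a$. Multiplying by $g_a$ and summing over $a$,
$$(m_B-m)(m_B-\bar m)=1+(E+m_B)m_B=\frac{|B^c|}N-i\eta m_B-\frac1N\sum_aZ_ag_a. \tag{3.6}$$

Sum (3.4) over the coordinate vectors $x$. This shows that (3.5) applies to $r_a=\operatorname{Im}g_a/(1+\operatorname{Im}m_B)$ for $|E|\le4$. For $|E|>4$ we have $\operatorname{Im}g_a\le1$, and $\int\operatorname{Im}g_a=\pi$. Hence $\sum_a\|g_a\|_{p_0}^{p_0}\le CN$. By Hölder's inequality, (3.6) has $L_1(I)$ norm at most $C\sigma^c$.

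On $I$ we have $|m_B-\bar m|\ge\operatorname{Im}m\ge c$. So $m_B-m$ is $O(\sigma^c)$ in $L_1(I)$, and by interpolation in $L_p(I)$. Finally, $1/g_a-1/m=m-m_B-i\eta-Z_a$. ∎

## IV. Adding one row

Fix $\varepsilon,\theta\in(0,1)$ and a smooth $\chi:\mathbb R\to[0,1]$ supported in a compact interval $I\subset(-2,2)$. Put $\omega=\chi\rho$. Constants in this section and in Section V-A may depend on these data.

For $U\subset I$, define a real symmetric matrix $M_{A,U}$ by
$$\xi^TM_{A,U}\,\xi=-\int_{I\setminus U}\omega\,\frac{\operatorname{Im}\big(m\,(x^TG_A\xi)^2\big)}{\varepsilon+w_A},\qquad\xi\in\mathbb R^A .$$
By (3.1), for $U=\emptyset$ this approximates the change in $-N\int\omega\log(\varepsilon+w_A)$ when the row $\xi$ is added. The form has size up to $1/\eta$ for typical $\xi$. We show that its exponential moment is nevertheless $e^{o(1/\eta)}$, first for Gaussian rows and then for signs.

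### A. A determinant inequality

**Lemma 4.1.** *We have $M_{A,U}\le\mathrm{id}$, and $\log\det(\mathrm{id}-\theta M_{A,\emptyset})\ge-C\log(2/\eta)$.*

*Proof.* Write $W=\varepsilon+w_A$, $M=M_{A,\emptyset}$ and $u=x^TG_A\xi$. Since $|m|=1$,
$$-\operatorname{Im}m\cdot\operatorname{Im}(mu^2)=(\operatorname{Im}u)^2-(\operatorname{Im}mu)^2 . \tag{4.1}$$
By Cauchy–Schwarz, $(\operatorname{Im}u)^2\le w_A\operatorname{Im}\xi^TG_A\xi$. So $\mathcal J\xi=(\pi W)^{-1/2}\operatorname{Im}u$ is a contraction from $\mathbb R^A$ to real $L_2(\mathbb R)$. This proves the first claim.

*Passing to $L_2$.* For $f\in L_2$, let $\mathcal Cf$ be the Hardy space function with imaginary part $f$. Thus
$$\mathcal Cf(E)=\frac i\pi\int_0^\infty e^{isE}\int f(\lambda)e^{-is\lambda}\,d\lambda\,ds .$$
Put $\mathcal Rf=1_I\operatorname{Im}(m\,\mathcal Cf)$. For smooth real $\varphi$ supported in $I$, put $K_\varphi=\varphi-\mathcal R^*\varphi\mathcal R$. By (4.1), its quadratic form is $-\operatorname{Im}\int\psi\,(\mathcal Cf)^2$, where $\psi=\varphi\, m\operatorname{Im}m$. Its kernel is therefore
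$$k(\lambda,\lambda')=\frac1{\pi^2}\operatorname{Im}\int_0^\infty\!\!\int_0^\infty\Psi(s+s')e^{-is\lambda-is'\lambda'}ds\,ds',\qquad\Psi(s)=\int\psi e^{isE}dE .$$
A Hankel operator with Schwartz kernel is of trace class, and hence so is $K_\varphi$. As $k$ is continuous, traces may be computed on the diagonal [4], where $k(\lambda,\lambda)=\pi^{-2}\operatorname{Im}\int_0^\infty s\Psi(s)e^{-is\lambda}ds$. Fourier inversion gives
$$\operatorname{tr}K_\varphi=0,\qquad\operatorname{tr}(WK_\varphi)=-\frac1\pi\operatorname{Im}\int\psi\;x^TG_A^2x. \tag{4.2}$$

Let $\tilde M=W^{1/2}K_{\chi/W}W^{1/2}$. Then $\tilde M\le\mathrm{id}$ and $M=\mathcal J^*\tilde M\mathcal J$. By (4.2), $\operatorname{tr}M=\operatorname{tr}\tilde M$. By the minimax principle, the positive and negative eigenvalues of $M$ are dominated in absolute value by those of $\tilde M$. The function $-\log(1-\theta t)-\theta t$ increases with $|t|$ on each side of zero. Hence
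$$\det(\mathrm{id}-\theta M)\ge\det(\mathrm{id}-\theta\tilde M).$$

*The determinant on $L_2$.* On bounded functions, consider the positive linear map
$$\mathcal T(g)=(1-\theta\chi)g+\theta\,\mathcal R^*\chi g\,\mathcal R .$$
For smooth $g$ it equals $g-\theta K_{\chi g}$. The operator $D=\mathcal T(1)\ge1-\theta$ is a fixed trace class perturbation of the identity. The map $\mathcal S(g)=D^{-1/2}\mathcal T(g)D^{-1/2}$ is positive and unital, so $\log\mathcal S(g)\ge\mathcal S(\log g)$ by the operator Jensen inequality [6].

Take $g=1/W$. Recall that $\log\det(P^{-1}Q)=\operatorname{tr}(\log Q-\log P)$ for positive invertible operators with trace class difference. Thus
$$\begin{aligned}\log\det(\mathrm{id}-\theta\tilde M)&=\log\det\big(g^{-1}\mathcal T(g)\big)\\&=\log\det D+\operatorname{tr}\big(\log\mathcal S(g)-\log g\big)\\&\ge-C+\operatorname{tr}\big(\mathcal S(\log g)-\log g\big).\end{aligned}$$
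Replacing $\mathcal S$ by $\mathcal T$ changes the last trace by at most $C\|\log g\|_\infty\le C\log(2/\eta)$. After this replacement the trace is zero by (4.2). ∎

### B. Signs versus Gaussians

**Lemma 4.2.** *Let $M\le\mathrm{id}$ be symmetric, with $\|M\|_{S_1}\le d$. Let $\beta>0$ be small, and suppose that $\|1_RM\|_{S_1}\le\beta d$ whenever $|R|\le d/\beta$. Then, for a vector $\xi$ of independent uniform signs,*
$$\log\mathbb Ee^{\theta\xi^TM\xi/2}\le-\tfrac12\log\det(\mathrm{id}-\theta M)+C\big(\beta^{1/6}d+\log(1/\beta)\big).$$

*Proof.* Put $L=\beta^{-1/6}$, $P=\theta M_+$ and $Q=\min(\theta M_-,L)$. Then $\theta M\le P-Q$, and
$$\Gamma:=\det(\mathrm{id}-P)^{-1/2}\det(\mathrm{id}+Q)^{-1/2}\le e^{d/L}\det(\mathrm{id}-\theta M)^{-1/2}.$$
Let $p,q$ be independent centered Gaussian vectors with covariances $P,Q$. Since $|\cosh(s+it)|^2=\cosh^2s-\sin^2t$,
$$\mathbb Ee^{\xi^T(P-Q)\xi/2}=\mathbb E\prod_j\cosh(p_j+iq_j)\le\mathbb E\exp\Big(\frac{\|p\|^2}2-\frac12\sum_j\frac{\sin^2q_j}{\cosh^2p_j}\Big).$$
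We have $\mathbb Ee^{(1/2+c)\|p\|^2}\le e^{Cd}$ and $\mathbb Ee^{\|q\|^2/(4L)}\le e^d$. So for large $C'$, the event $\|p\|^2+\|q\|^2>C'Ld$ contributes at most $2e^{-d}\le2\Gamma$.

Off this event, all but $k=C'L^2d$ indices have $p_j^2,q_j^2\le1/L$. Let $f(q)=\max_{|R|\le k}\|q_R\|$ and $\gamma=1-2/L$. The sum in the exponent is then at least $\gamma(\|q\|^2-f(q)^2)$. The remaining contribution is therefore at most
$$\Gamma e^{d/L}\;\mathbb Ee^{\gamma f(\tilde q)^2/2},$$
where $\tilde q$ is Gaussian with covariance $\tilde Q=Q(\mathrm{id}+\gamma Q)^{-1}$.

As a function of a standard Gaussian vector, $\sqrt\gamma f(\tilde q)$ has squared Lipschitz constant at most $L/(L+1)$. Use Gaussian concentration together with the formula $e^{t^2/2}=\mathbb Ee^{tg}$, where $g$ is standard normal. This gives
$$\mathbb Ee^{\gamma f(\tilde q)^2/2}\le\sqrt{L+1}\,\exp\big(L\,\mathbb Ef(\tilde q)^2\big).$$
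The set $R=\{j:\tilde Q_{jj}\ge\beta\}$ has at most $d/\beta$ elements. Also $\sum_R\tilde Q_{jj}\le\operatorname{tr}(1_RM_-)\le\beta d$. Hence
$$\mathbb Ef(\tilde q)^2\le\beta d+\Big(k\sum_{j\notin R}\mathbb E\tilde q_j^4\Big)^{1/2}\le CL\sqrt\beta\,d .$$
Since $L^2\sqrt\beta=1/L=\beta^{1/6}$, the lemma follows. ∎

Divide $I$ into *cells* of length between $\eta$ and $2\eta$. For $a\notin A$ and the corresponding row $\xi$, put
$$X(A,a)=\max_U\ \xi^TM_{A,U}\,\xi ,$$
where $U$ runs over unions of cells with $|U|\le\ell^{-1/2}$. Note that $X(A,a)\le N$.

**Corollary 4.3.** *If $H_A$ is spread, $|A^c|\le\sqrt\eta N$ and $\sigma$ is small enough, then $\mathbb E_\xi e^{\theta X(A,a)/2}\le\exp(C\sigma^c/\eta)$.*

*Proof.* Let $d=1/\eta$. We have
$$\|1_RM_{A,U}\|_{S_1}\le\int\omega\,\frac{\|(G_Ax)_R\|\,\|G_Ax\|}{\varepsilon+w_A}.$$
This is always at most $d$. By (3.4), it is at most $C\sigma^{1/28}d$ for $|R|\le\sqrt\sigma N$. Since $d\le\sigma N$, Lemma 4.2 applies with $\beta=C\sigma^{1/28}$.

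Next, $\|M_{A,U}-M_{A,\emptyset}\|_{S_1}\le|U|d$, so the two log determinants differ by at most $|U|d/(1-\theta)$. Apply Lemma 4.1, and sum over the at most $\exp(C\ell^{-1/3}d)$ sets $U$. ∎

## V. A logarithmic potential

Define
$$\Phi_x(A,\eta)=-\int\omega\log(\varepsilon+w_A)-\varepsilon^{-1}\|x_{A^c}\|^2 .$$
This quantity lies between $-1-1/\varepsilon$ and $\log(1/\varepsilon)$. It is large when the spectrum of $x$ has holes.

### A. Changing the scale

The next theorem reduces large deviations at the scale of the level spacing to large deviations at a fixed scale, with almost no loss in the exponent.

**Theorem 5.1 (Change of scale).** *Fix $\varepsilon,\chi,\theta$ as above and $\alpha>0$. Let $\eta_*>0$ be small enough and let the integer $\ell_0$ be large enough. There is an event $\mathcal G$ of high probability such that, for large $N$, all unit $x$ and all real $t$,*
$$\mathbb P\big(\mathcal G,\ \Phi_x([N],\ell_0/N)\ge t\big)\le e^{\eta_*^8N}\max_{|A^c|\le\sqrt{\eta_*}N}\mathbb E\min\Big\{1,e^{\theta N(\Phi_x(A,\eta_*)-t+\alpha)/2}\Big\}.$$

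Choose $\nu>0$ with $\theta(1+\nu)<1$. Choose $\kappa<1$, the reciprocal of an integer, with $\kappa\le\nu\min_I\operatorname{Im}m$. Put $\ell_k=\ell_0+\kappa k$, and define $\eta_k,\sigma_k$ accordingly. Let $k_*$ be the last $k$ with $\eta_k\le\eta_*$. Let $\mathcal G$ be the event of Lemmas 3.1 and 3.3, with $p=1000$. The constants below do not depend on $\eta_*$ or $\ell_0$.

We remove one row at each step while raising $\eta$. Removal smooths the spectrum on average, and this pays for the change of scale.

**Lemma 5.2 (Removing a row).** *On $\mathcal G$, let $1\le k\le k_*$ and $|B^c|=k-1$. There is $B'\subset B$ with $|B\setminus B'|\le C(\eta_k^{10}+\ell_k^{-1/2})N$ such that the average over $a\in B'$ of*
$$N\Phi_x(B,\eta_{k-1})-N\Phi_x(B\setminus a,\eta_k)-(1+\nu)X(B\setminus a,a)$$
*is at most $C\sigma_k^c/\eta_k$. Here $X$ is taken at height $\eta_k$.*

*Proof.* Drop the index $k$. Put $d=1/\eta$, $y=G_Bx$, $W=\varepsilon+w_B$, $W_a=\varepsilon+w_{B\setminus a}$, and
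$$r_a=\frac{\ell|y_a|^2}W,\qquad\tau_a=\Big|\frac1{g_a}-\frac1m\Big|,\qquad Q_a=-N\int\omega\,\frac{\operatorname{Im}(y_a^2/m)}W .$$
By (3.1),
$$|W_a/W-1|\le r_a(1+\tau_a)/\ell. \tag{5.1}$$

*Step 1: the choice of $B'$.* The Poisson formula from height $\eta/2$ gives $\sum_a\sup_E|y_a|^2\le4/\eta^2$. So the set $B''$ of indices with $\sup_Er_a\le\eta^{-11}$ omits at most $C\eta^{10}N$ elements of $B$. By (3.4) and (3.5), $\sum_{B''}r_a^{p_0}\le CN$ on $I$. Put
$$\mathcal E_a=\int_Ir_a(1+\tau_a)^3\big(\tau_a+\min(1,r_a/\ell)\big).$$
Use $\min(1,t)\le t^{1/308}$, Hölder's inequality and Lemma 3.3. They give
$$\sum_{B''}\mathcal E_a\le C\sigma^cN,\qquad\sum_{B''}\int_Ir_a(1+\tau_a)^2\le CN. \tag{5.2}$$

Let $U_a$ be the union of the cells on which $W/W_a>2$ throughout. On all other cells $W/W_a\le C$, because both functions vary by a bounded factor on a cell. By (5.1), $r_a(1+\tau_a)\ge\ell/2$ on $U_a$. Hence $\sum_{B''}|U_a|\le CN/\ell$. The set $B'=\{a\in B'':|U_a|\le\ell^{-1/2}\}$ has the required size.

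*Step 2: comparison with $Q_a$.* From $\log t\le t-1$ and (3.1),
$$N\Phi_x(B,\eta)-N\Phi_x(B\setminus a,\eta)\le Q_a+d\,\mathcal E_a+Nx_a^2/\varepsilon. \tag{5.3}$$
Next, $x^TG_{B\setminus a}\xi=\sqrt N(x_a-y_a/g_a)$ and $|m/g_a^2-1/m|\le2\tau_a(1+\tau_a)$. By (5.1) and Step 1, on $I$ we have
$$\big|1_{I\setminus U_a}W/W_a-1\big|\le C(1+\tau_a)\min(1,r_a/\ell).$$
Taking $U=U_a$ in the definition of $X$, we obtain for $a\in B'$
$$X(B\setminus a,a)\ge Q_a-Cd\,\mathcal E_a-CNx_a^2-C\sqrt{Nd}\,|x_a|\Big(\int_Ir_a(1+\tau_a)^2\Big)^{1/2}. \tag{5.4}$$
By (5.2) and Cauchy–Schwarz, the errors in (5.3) and (5.4) have average $O(\sigma^cd)$.

*Step 3: the average of $Q_a$.* Let $\bar Q=N^{-1}\sum_BQ_a$. Since $|Q_a|\le d\int_Ir_a$, estimate (3.4) shows that the average of $Q_a$ over $B'$ is $\bar Q+O(\sigma^cd)$. Taylor's formula gives
$$N\Phi_x(B,\eta_{k-1})-N\Phi_x(B,\eta)=\kappa\int\omega\,\partial_\eta\log W+O(d/\ell).$$
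It remains to show that $\nu\bar Q-\kappa\int\omega\,\partial_\eta\log W\ge-C$.

By the Cauchy–Riemann equations, $\sum_ay_a^2=x^TG_B^2x=\partial_\eta W+i\partial_EW$. The expression to be bounded therefore equals
$$\int\varphi\,\partial_\eta\log W-\nu\int\omega\operatorname{Re}m\;\partial_E\log W,\qquad\varphi=\omega(\nu\operatorname{Im}m-\kappa)\ge0 .$$
Note that $|\log W|\le\log(1/\varepsilon)+w_B$. The second integral is thus $O(1)$, by parts. For the first, let $P_s$ be the Poisson kernel. Jensen's inequality gives $\log W(\cdot+i\eta+is)\ge P_s*\log W(\cdot+i\eta)$. Also $|P_s*\varphi-\varphi|\le Cs/(1+E^2)$. Letting $s\to0$ gives $\int\varphi\,\partial_\eta\log W\ge-C$. ∎

**Proof of Theorem 5.1.** The errors in Lemma 5.2 and Corollary 4.3 sum to
$$C\sum_{k\le k_*}\sigma_k^c/\eta_k\le\beta N,\qquad\beta=C'(\ell_0^{-c}+\eta_*^c),$$
and $\beta$ can be made as small as we wish.

Fix $H\in\mathcal G$. Start from $B_0=[N]$, choose $a_k$ uniformly in $B_{k-1}'$, and set $B_k=B_{k-1}\setminus a_k$. Write $X_k=X(B_k,a_k)$ and
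$$Y=N\Phi_x([N],\ell_0/N)-N\Phi_x(B_{k_*},\eta_{k_*})-(1+\nu)\sum_kX_k .$$
The mean of $Y$ is at most $\beta N$, and always $Y\ge-CN^2$. Hence $Y\le\beta N+1$ with probability at least $cN^{-2}$.

The law of $(a_k)$ has density at most $\exp(C\eta_*^{10}N+C\sqrt N)$ with respect to the uniform law on sequences of distinct indices. So for each $H\in\mathcal G$, a fraction at least $e^{-\eta_*^8N}$ of all sequences has $Y\le\beta N+1$. By Fubini's theorem, the probability in the theorem is at most $e^{\eta_*^8N}$ times the maximum, over deterministic sequences, of
$$\mathbb P\Big(\mathcal G,\ (1+\nu)\sum_kX_k\ge N\big(t-\beta-\Phi_x(B_{k_*},\eta_{k_*})\big)-1\Big).$$

Condition on $H_{B_{k_*}}$ and integrate out the rows $a_1,a_2,\dots$ in this order. Corollary 4.3, with $\theta(1+\nu)$ in place of $\theta$, gives
$$\mathbb E\Big[\prod_k1_{\{H_{B_k}\text{ spread}\}}\,e^{\theta(1+\nu)X_k/2}\ \Big|\ H_{B_{k_*}}\Big]\le e^{\beta N}.$$
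Apply Markov's inequality conditionally. Replacing $\eta_{k_*}$ by $\eta_*$ changes $\Phi_x$ by $o(1)$, and the theorem follows. ∎

**Remark (History).** The logarithmic integral is the Szegő-type term in the Killip–Simon sum rule [13]. Gamboa, Nagel and Rouault [8] identified that sum rule with the large deviation rate of spectral measures in Gaussian ensembles. Lowering $\eta$ while randomness is added is the idea of the method of characteristics; see [22]. The domination of the Laplace transform of a sign by that of a Gaussian, used in Lemma 4.2, was exploited for large deviations by Guionnet and Husson [10].

### B. Sparse vectors

**Proof of Theorem 2.3.** Let $\gamma>0$ be small. Choose $\varepsilon,\chi$ so that $\varphi=\chi\pi\rho/(\varepsilon+\pi\rho)$ satisfies $\int\varphi\rho\ge1-\gamma$. Put $\Phi^*=-\int\omega\log(\varepsilon+\pi\rho)$. The inequality $-\log t\ge1-t+(\sqrt t-1)^2$ gives, for unit $x$,
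$$\Phi_x([N],\eta)-\Phi^*\ge-\gamma+\frac1\pi\int\varphi\big(\sqrt{\varepsilon+w_x}-\sqrt{\varepsilon+\pi\rho}\big)^2 .$$
So $\Phi_x\le\Phi^*+4\gamma$ implies $\int\varphi|w_x-\pi\rho|\le C\sqrt\gamma$. Since $\int w_x=\int\pi\rho$, it also implies $\|w_x-\pi\rho\|_1\le C\sqrt\gamma$, with $C$ absolute.

Let $\eta_*$ be small, $N$ large and $|A^c|\le\sqrt{\eta_*}N$. At height $\eta_*$, the mean of $w_A$ is within $\varepsilon\gamma/2$ of $\|x_A\|^2\pi\rho$ on $I$, and its variance is $o(1)$. The last term in the definition of $\Phi_x$ compensates for $\|x_A\|<1$. Hence $\mathbb E\Phi_x(A,\eta_*)\le\Phi^*+\gamma$. By (3.2),
$$\mathbb P\big(\Phi_x(A,\eta_*)>\Phi^*+2\gamma\big)\le2\exp(-c\varepsilon^2\gamma^2\eta_*^6N).$$
Apply Theorem 5.1 with $\theta=1/2$, $\alpha=\gamma$, $t=\Phi^*+4\gamma$ and $\eta_*$ small. For each unit $x$, the probability that $\mathcal G$ holds and $\|w_x-\pi\rho\|_1>C\sqrt\gamma$ at height $\ell_0/N$ is at most $e^{-c'N}$.

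For small $\delta$, the $\delta N$-sparse unit vectors have a $\gamma$-net of size at most $e^{c'N/2}$. Since $\|w_x-w_{x'}\|_1\le2\pi\|x-x'\|$, a union bound finishes the proof. ∎

### C. The sharp threshold

We need a bound at the fixed scale whose constant does not depend on $\varepsilon$.

**Lemma 5.3.** *Given $\theta,c_0\in(0,1)$ and $K_0>0$, there is $C_0=C_0(\theta,c_0,K_0)$ with the following property. Fix $\varepsilon,\chi$, let $\eta$ be small enough, and then let $N$ be large. Suppose $|A^c|\le\sqrt\eta N$. Let $v$ be obtained from $x_A$ by setting to zero the coordinates larger than $K_0/\sqrt N$ in absolute value. If $\|v\|\ge c_0$, then*
$$\mathbb Ee^{\theta N\Phi_x(A,\eta)/2}\le e^{C_0N}.$$

*Proof.* In this proof $C$ depends only on $\theta,c_0,K_0$. Fix $\theta<\theta_1<\theta_2<1$. Write $\Phi(M)$ for $-\int\omega\log(\varepsilon+w)$, computed with the matrix $M$ in place of $H_A$.

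*Step 1: a random shift.* Let $q$ be uniform in $N^{-1/2}[-1,1]^A$, and put $\Delta=vq^T+qv^T$. Given $q$, reset each $\xi_{ab}$ to $\operatorname{sign}\Delta_{ab}$ with probability $\sqrt N|\Delta_{ab}|\le2K_0/\sqrt N$. The resulting matrix $\tilde H$ has mean $\Delta$. Any fixed moment of the likelihood ratio is $1+O(1/N)$ per entry. Hölder's inequality therefore gives
$$\big(\mathbb Ee^{\theta N\Phi(H_A)/2}\big)^{\theta_1/\theta}\le e^{CN}\,\mathbb Ee^{\theta_1N\Phi(\tilde H)/2}.$$
The entries of $\tilde H-H_A-\Delta$ are independent and centered, with subgaussian norm at most $C(N\log N)^{-1/2}$. So this matrix has norm at most $\varepsilon\eta^2$, except with probability $e^{-cN\log N}$. When it does, $|\Phi(\tilde H)-\Phi(H_A+\Delta)|\le1$. The exceptional event is negligible because $\Phi\le\log(1/\varepsilon)$. Averaging over $q$, it suffices to prove
$$\mathbb E_H\mathbb E_q\,e^{\theta_1N\Phi(H_A+\Delta)/2}\le e^{CN}.$$

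*Step 2: a lower bound for the spectrum.* Let $y=(H_A+\Delta-z)^{-1}x$ and $f(z)=v^Ty$. Then
$$y=G_A\big(x-(q^Ty)v-fq\big).$$
Cover $I$ by at most $5/\eta$ disjoint intervals $J$ of length $\eta$. Let $\Pi_J$ project onto the part of the spectral subspace of $H_A$ for $J$ that is orthogonal to $x$ and $v$. Then
$$w=\eta\|y\|^2\ge|f|^2\|\Pi_Jq\|^2/(2\eta)\qquad(E\in J).$$
With $s_J=\frac12\theta_1N\int_J\omega$, this yields
$$e^{\theta_1N\Phi(H_A+\Delta)/2}\le\exp\Big(N\int_{-2}^2\log^-|f|\Big)\prod_J\Big(\frac{2\eta}{\|\Pi_Jq\|^2}\Big)^{s_J}. \tag{5.5}$$

*Step 3: the two factors.* The function $f$ is the Cauchy transform of a measure with variation at most $1$ and total mass $\|v\|^2\ge c_0^2$. Hence $|f(iL)|\ge c_0^2/(2L)$ for $L=2(\|H\|+2)/c_0^2$. The weak type bound gives $\int\log^+|f|\le C$. Since $\log|f|$ is dominated by its Poisson integral,
$$\int_{-2}^2\log^-|f|\le CL\log L\le C(1+\|H\|)^{3/2}.$$
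This bound is uniform in $q$, and $\mathbb E\exp(CN(1+\|H\|)^{3/2})\le e^{C'N}$.

Let $k_J$ be the rank of $\Pi_J$. Outside an event of probability $e^{-cN^2}$, we have $k_J\ge1$ and $s_J\le\theta_2k_J/2$ for all $J$. The density of $q$ is at most $e^{CN}$ times the Gaussian density with covariance $\mathrm{id}/N$. For that Gaussian, the variables $N\|\Pi_Jq\|^2$ are independent $\chi^2_{k_J}$. Also $\mathbb E(\chi_k^2)^{-s}\le C^kk^{-s}$ for $0\le s\le\theta_2k/2$. The product in (5.5) thus has mean over $q$ at most
$$e^{CN}\prod_J(2\eta N/k_J)^{s_J}\le e^{CN}\prod_Je^{\eta N}\le e^{(C+5)N}.\qquad∎$$

**Proof of Theorem 2.2.** We choose the parameters in the following order.

1. Take $\chi=1$ on a neighborhood of a closed interval of $\rho$-measure at least $1-\mu/20$.
2. Take $\delta_1,\ell'$ from Theorem 2.3 with $\alpha=\mu/2$. By Lemma 3.3, take $\ell''$ such that $\|m_{[N]}-m\|_{L_1(I)}\le\mu/10$ at height $\ell''/N$, with high probability.
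3. Put $\theta=1-\mu/4$, $K_0=\delta_1^{-1/2}$ and $c_0=\sqrt\mu/16$. Take $C_0$ from Lemma 5.3.
4. Take $\varepsilon$ small in terms of $\mu$ and $C_0$. Then take $\eta_*,\ell_0$ from Theorem 5.1 with $\alpha=1$, with $\eta_*$ also small enough for Lemma 5.3 and for $K_0^2\sqrt{\eta_*}\le c_0^2$.
5. Put $L=2\max(\ell_0,\ell',\ell'')/\varepsilon$, and take $\delta$ small in terms of $L$ and $\mu$.

We work on the intersection of the corresponding events of high probability.

Let $|S|=sN$ and let $T$ be as in the theorem. Let $Z$ be the set of $E$ at distance at least $L/N$ from $\{\lambda_i:i\in T\}$. At each of the three heights $\ell_0/N$, $\ell'/N$, $\ell''/N$, every unit $x$ satisfies
$$\int_Zw_x\le\varepsilon+\pi\|\hat x_{T^c}\|^2. \tag{5.6}$$

If $i\notin T$ and $\lambda_i$ is within $2L/N$ of $\{\lambda_j:j\in T\}$, then it is that close to one of the at most $2\delta N$ eigenvalues at the ends of the intervals of $T$. By Lemma 3.2 with $q=2$, there are at most $C\sqrt{\delta L}\,N\le\mu N/10$ such $i$. So at least $(s+\frac45\mu)N$ eigenvalues have their $L/N$-neighborhood inside $Z\cap\{\chi=1\}$. Integrating $\operatorname{Im}m_{[N]}$ at height $\ell''/N$ over this set gives
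$$\int_Z\omega\ge(1-\varepsilon)(s+\tfrac45\mu)-\tfrac\mu{10}\ge s+\tfrac\mu2. \tag{5.7}$$

For each $S$, fix a $\sqrt\varepsilon$-net of the unit sphere of $\mathbb R^S$ of size at most $(3/\sqrt\varepsilon)^{sN}$. Suppose $\|V_{T,S}\|^2\ge1-\varepsilon$. Then some net point $x$ has $\|\hat x_{T^c}\|\le2\sqrt\varepsilon$.

This $x$ cannot lie within $\sqrt\mu/4$ of a $\delta_1N$-sparse unit vector $x'$. Indeed, Theorem 2.3 and (5.7) would give $\int_Zw_{x'}>\mu$, contradicting (5.6). So the coordinates of $x$ that are at most $K_0/\sqrt N$ in absolute value have norm at least $\sqrt\mu/8$. Thus Lemma 5.3 applies to $x$ and every $A$ with $|A^c|\le\sqrt{\eta_*}N$.

Use $-\log(\varepsilon+w)\ge\log(1/\varepsilon)-w/\varepsilon$ on $Z$, and $-\log(\varepsilon+w)\ge-w$ elsewhere. By (5.6) and (5.7),
$$\Phi_x([N],\ell_0/N)\ge(s+\mu/2)\log(1/\varepsilon)-6 .$$
This event does not involve $T$. By Theorem 5.1 and Lemma 5.3, for each such $x$ its intersection with $\mathcal G$ has probability at most
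$$e^{(C_0+5)N}\varepsilon^{\theta(s+\mu/2)N/2}\le e^{(C_0+5)N}\varepsilon^{(s+\mu/4)N/2}.$$
The sum over all $S$ and all such net points is at most $(6e^{C_0+5}\varepsilon^{\mu/8})^N$. This tends to zero by the choice of $\varepsilon$. ∎

## VI. Arbitrary sets of frequencies

Smoothing cannot detect a vector that vanishes on every second frequency. To exclude such vectors we expose one more row.

In this section $A=[N]\setminus\{a\}$, and $(\lambda_j',v_j')$ are the eigenpairs of $H_A$. For unit $x$ supported in $A$ and real $E$, put
$$u(E)=x^TG_A(E)h,\qquad\zeta(E)=E-H_{aa}+h^TG_A(E)h .$$
If $\lambda_i$ is not an eigenvalue of $H_A$, the eigenvalue equation gives
$$\zeta(\lambda_i)=0,\qquad\zeta'(\lambda_i)=v_i(a)^{-2},\qquad\hat x_i=-v_i(a)\,u(\lambda_i). \tag{6.1}$$
Small coefficients of $x$ thus correspond to approximate common zeros of $u$ and $\zeta$.

Given $b\in(0,\frac12)$, call $i$ *regular for $a$* if:

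* $|\lambda_i|\le2-b$ and $v_i(a)^2\ge b/N$;
* $|\lambda_i-\lambda_j'|\ge b/N$ for all $j$;
* at least three $\lambda_j'$ lie within $1/(bN)$ of $\lambda_i$.

**Lemma 6.1.** *For every $\mu\in(0,1)$ there is $b$ such that, with high probability, at least $N/3$ indices $a$ have at most $\mu N/4$ irregular $i$.*

*Proof.* By Theorem 2.2 with $|T|=1$, each $v_i$ has at most $\mu N/40$ coordinates below $c(\mu)/\sqrt N$ in absolute value. So for at least half of the indices $a$, at most $\mu N/20$ of the $|v_i(a)|$ are that small.

For fixed $a$, estimate (3.3) gives $\max_j\|v_j'\|_\infty=o(1)$. Apply the central limit theorem to pairs of the variables $\langle\xi,v_j'\rangle$, and then Chebyshev's inequality. With high probability, at most $\mu N/50$ of these variables are below $\mu/100$ in absolute value. By Markov's inequality, with high probability this holds for all but $o(N)$ indices $a$.

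The eigenvalue equation gives $|\lambda_i-\lambda_j'|\ge|\langle\xi,v_j'\rangle v_i(a)|/\sqrt N$. By interlacing, only $j=i-1$ and $j=i$ need to be checked. For small $b$, the remaining conditions fail for at most $\mu N/10$ indices, by the semicircle law and the bound $\sum_i(\lambda_{i+3}-\lambda_i)\le18$. ∎

Given $b$ and $\ell$, let $\Omega$ be the set of $E\in[-2,2]$ such that $|E-\lambda_j'|\ge b/(2N)$ for all $j$, at least three $\lambda_j'$ lie within $2/(bN)$ of $E$, and $w_A(E+i\ell/N)\ge\sqrt b/8$. This set does not depend on $\xi$. Put
$$Z_t=\{E\in\Omega:\ |u(E)|\le t,\ |\zeta(E)|\le t\}.$$

**Lemma 6.2 (Few common zeros).** *Given $b,\ell,c_1>0$, there are $t,c_2\in(0,1)$ such that, for large $N$, every spread $H_A$, either value of $H_{aa}$ and every unit $x\in\mathbb R^A$,*
$$\mathbb P_\xi\big(|Z_t|\ge c_1t\big)\le e^{-c_2N}.$$

*Proof.* Constants here depend on $b,\ell$. Fix $E\in\Omega$ and write $G=G_A(E)$.

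First let $\xi$ be standard Gaussian. The variance of $u(E)$ is $\|Gx\|^2/N\ge\sqrt b/(8\ell)$. Two eigenvalues within $2/(bN)$ of $E$ lie on the same side of $E$. The span of their eigenvectors contains a unit vector $e\perp Gx$. Condition on the component of $\xi$ orthogonal to $e$. Then $u$ is fixed, while $\zeta$ is a quadratic polynomial in a standard normal variable, with leading coefficient at least $b/2$ in absolute value. Hence
$$\mathbb P(|u|\le3t,\ |\zeta|\le3t)\le Ct^{3/2}.$$

We now pass to signs. The function $\Lambda=N^{-1}\|Gx\|^2+N^{-2}\sum_{j,k}G_{jk}^2$ has integral at most $8/b$ over $\Omega$. So $\Lambda\le t^{-2}$ outside a set of measure $Ct^2$. The influences
$$\iota_j=N^{-1}(Gx)_j^2+N^{-2}\sum_kG_{jk}^2$$
sum to $\Lambda$. Apply (3.3), with $s=N^{-1/2}$ and $R=\{j\}$, to $Gx$ and to the columns of $G$. This bounds both $\max_j\iota_j$ and $N^{-2}\sum_jG_{jj}^2$ by $CN^{-1/14}(\Lambda+1)$.

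Where $\Lambda\le t^{-2}$, the diagonal part of $\zeta$ therefore has variance $o(1)$ in the Gaussian case. For signs it is constant. For $u$ and the off-diagonal part of $\zeta$, Lindeberg replacement in a smooth test function has error $O_t(\sum_j\iota_j^{3/2})=o(1)$. Thus for signs $\mathbb E|Z_{2t}|\le Ct^{3/2}+o(1)$. For small $t$, we get $|Z_{2t}|\le c_1t/2$ with probability at least $1/2$.

Finally, change $\beta N$ of the signs. Then $u$ and $\zeta$ change by Cauchy transforms of measures of variation at most $4\sqrt\beta$. By the weak type bound, the changes exceed $t$ only on a set of measure $C\sqrt\beta/t$. For small $\beta$ this is less than $c_1t/2$. So the event $|Z_t|\ge c_1t$ is at Hamming distance at least $\beta N$ from an event of probability at least $1/2$. Concentration on the cube finishes the proof. ∎

**Proof of Theorem 2.1.** Take $b$ from Lemma 6.1. Apply Theorem 2.3 to the minors $H_A$; the change of normalization from $N-1$ to $N$ costs $o(1)$. This gives $\ell$ and $\delta_1$ such that, with high probability and for all but $o(N)$ indices $a$, every $\delta_1N$-sparse unit $x\in\mathbb R^A$ satisfies
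$$\|w_A(\cdot+i\ell/N)-\pi\rho\|_1\le\mu b^{3/2}/40. \tag{6.2}$$
We may also assume that all minors are spread.

Let $\gamma>0$ be small, and let $\delta\le\min(\delta_1,\frac14)$. Fix a $\gamma$-net of the $\delta N$-sparse unit vectors that consists of such vectors. Suppose $\|V_{T,S}\|^2\ge1-\gamma^2$ for some $S,T$ as in the theorem. Then a net point $x$ has $\|\hat x_{T^c}\|\le2\gamma$. Choose $a\notin\operatorname{supp}x$ for which both Lemma 6.1 and (6.2) hold.

For regular $i$, let $J_i$ be the interval of length $b/N$ centered at $\lambda_i$. By interlacing, the regular eigenvalues are $2b/N$-separated, so these intervals are disjoint. By (6.1), $\zeta'\le4N/b$ on $J_i$. We discard three further sets of indices, each of size at most $\mu N/10$.

* *Those with $J_i\not\subset\Omega$.* On $J_i$ we have $\pi\rho\ge\sqrt b/2$, and $w_A$ varies by a factor at most $2$. Each such $J_i$ therefore contributes at least $b^{3/2}/(4N)$ to (6.2).
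* *Those with $\sup_{J_i}|u'|>C_1N$, where $C_1=C_1(\mu)$ is large.* This is possible because separation gives
$$\sum_i\sup_{J_i}|u'|\le4\sum_j|\langle x,v_j'\rangle\langle h,v_j'\rangle|\sum_i(\lambda_i-\lambda_j')^{-2}\le CN^2/b^2,$$
where $i$ runs over the regular indices.
* *Those $i\in T^c$ with $\hat x_i^2>40\gamma^2/(\mu N)$.*

At least $\mu N/4$ regular indices of $T^c$ remain. By (6.1), they satisfy $\zeta(\lambda_i)=0$ and $|u(\lambda_i)|\le\gamma\sqrt{40/(\mu b)}$. The derivative bounds now give $c_1=c_1(\mu)>0$ such that
$$|Z_t|\ge c_1t\qquad\text{whenever}\quad2\gamma\sqrt{40/(\mu b)}\le t\le1 .$$

Take $t,c_2$ from Lemma 6.2 for this $c_1$. Choose $\gamma$ so that this $t$ is admissible. Then choose $\delta$ so that the net has at most $e^{c_2N/2}$ points. A union bound over $a$ and the net shows that the supposed $S,T$ exist with probability at most $Ne^{-c_2N/2}+o(1)$. ∎
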